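# Reactive Security with Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barth et al. showed that a defender who only reacts to past attacks falls behind the best fixed proactive defense by $O(\sqrt T)$ over $T$ rounds, and that an attacker who tosses coins can force this loss. We show that the loss stops growing if the attacker always answers the same defense with the same attack. The attacker's rule may otherwise be arbitrary, and the defender knows neither the rule, the rewards, nor the attack graph. For a graph with $n$ edges and a unit budget, we give a reactive strategy whose regret on every interval of rounds is $O(n\log n)$. If the number of rounds is known, a second strategy has total regret $O(\sqrt{n\log n})$, and $\Omega(\sqrt n)$ is unavoidable. Consequently, the time needed to bring the return-on-attack within a factor $1+\alpha$ of the proactive benchmark scales as $1/\alpha$ instead of $1/\alpha^2$.

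## 1 Introduction

A security officer who cannot fix everything can either forecast where attacks will come or move the budget in response to the attacks that do come. Barth, Rubinstein, Sundararajan, Mitchell, Song and Bartlett [4] made a case for the second course. Their defender spreads a budget over the edges of an attack graph, learns of an edge only after it has been attacked, and never sees the attacker's rewards. Even so, over $T$ rounds on $n$ edges, multiplicative weights concedes only $O(\sqrt{T\log n})$ more profit than the best fixed defense chosen in hindsight. They also show that the order $\sqrt T$ cannot be improved.

The attacker in that lower bound ignores the defense and tosses a coin. The attackers who motivate the model behave differently. They inspect the defense and choose the attack that looks best, perhaps using an incomplete map or a mistaken idea of the costs. We ask whether reacting to such attackers must also cost $\sqrt T$. To cover all of them at once, we assume only that the attacker is *stationary*: shown the same defense twice, it mounts the same attack twice. We assume nothing about rationality, or about how it treats two different defenses, however close they are.

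In our main result, we show that against a stationary attacker the cost of being reactive is bounded for all time, by $O(n\log n)$. When the length of the game is known, we determine this cost up to a factor $\sqrt{\log n}$. The main result is not particular to security. It gives bounded external regret against every fixed, bounded vector field on a polytope, with no continuity or monotonicity assumption.

Our defender alternates between *probes*, which try new defenses, and *replays*, which redeploy old defenses whose answers are known. Existing methods come close to this in two ways (see Section 6). Cutting-plane certificates [17,18,21] can be computed and then replayed, but that gives regret growing as $\log T$. Recent cutting-plane algorithms [7,11,22] have regret independent of $T$, but only relative to one hidden point that agrees with all, or nearly all, of the feedback. Our defender must compete with every defense at every time, including defenses that the feedback has long since ruled out. We achieve this by paying for each probe at once with replays, and by choosing the probes so that the payments have a finite sum.

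**Organization.** Section 2 recalls the model. Section 3 works through a two-edge system. Section 4 gives the strategies and the main theorems, and Section 5 extends them. Section 6 discusses earlier work, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 Formal Model

We use the model of [4], with one added hypothesis about the attacker.

**System.** A system is a directed graph $(V,E)$ with a start vertex $s$, a non-negative reward on each vertex, and an attack surface $w(e)$ on each edge. We write $n=|E|$ and choose units so that $w(e)\ge1$ for all $e$. An attack is a non-empty path from $s$. Its payoff is the total reward of the vertices it visits.

**Defense and Cost.** A defense is an allocation $d:E\to\mathbb R_{\ge0}$ with $\sum_e d(e)\le B$. The set of defenses is $\mathcal D_{B,E}$. An attack $a$ has

$$\operatorname{cost}(a,d)=\sum_{e\in a}\frac{d(e)}{w(e)},\qquad \operatorname{profit}(a,d)=\operatorname{payoff}(a)-\operatorname{cost}(a,d).$$

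**Repeated Game.** In round $t$ the defender deploys $d_t$, and the attacker then chooses $a_t$. The defender sees the edges of $a_t$ and their surfaces, and these edges become *known*. A *reactive* strategy uses no other information about the system and spends only on known edges.

**Objective.** The regret on an interval $I$ of rounds is the attacker's profit in excess of what the best fixed defense would have allowed on the same attacks. The payoffs cancel, so it equals

$$\operatorname{Reg}(I)=\max_{d^\star\in\mathcal D_{B,E}}\ \sum_{t\in I}\bigl(\operatorname{cost}(a_t,d^\star)-\operatorname{cost}(a_t,d_t)\bigr).$$

The cumulative return-on-attack (ROA) is total payoff divided by total cost.

**Stationary Attackers.** An attacker is stationary if $a_t=\mathcal A(d_t)$ for some fixed function $\mathcal A$, unknown to the defender. Examples include attackers who maximize profit or ROA with a fixed rule for ties, attackers who know only part of the graph, and attackers who take the first affordable item on a checklist.

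## 3 Case Studies

Let $B=1$, and let two edges $e_1,e_2$ of unit surface lead from $s$ to targets with rewards $\theta$ and $1-\theta$, where $0<\theta<1$. Write a defense as $(x,1-x)$. An attacker who maximizes ROA, breaking ties toward $e_1$, uses $e_1$ exactly when $x\le\theta$.

**Multiplicative Weights.** For $\theta=1/2$, the strategy of [4] makes the attacks alternate. From round 3 on, the attacker pays $1/2$ in odd rounds and $1/(2+\sqrt{2\log 2/t})$ in even rounds $t$. The regret is therefore $\Theta(\sqrt T)$, even though the attacker is rational.

**The Minimax Defense.** Finding $\theta$ does not solve the problem either. A defender who plays $x=\theta$ forever is always attacked on $e_1$ and imposes cost $\theta$ per round. The best defense in hindsight imposes cost $1$, so the regret is linear.

**Probe and Replay.** Suppose the defender holds values $\ell\le\theta<u$, which draw attacks on $e_1$ and $e_2$ respectively. It probes the midpoint. If the answer is $e_1$ it replays $u$, and otherwise it replays $\ell$. In these two rounds each edge is attacked once, so no fixed defense imposes a cost above $1$. The defender imposes $1-(u-\ell)/2$. The interval then halves, so these shortfalls sum to at most $1$.

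## 4 Reactive Security with Replays

We first describe our strategies for a known, full-dimensional polytope $D\subset\mathbb R^N$ of normalized defenses. Appendix A handles hidden edges by doubling $N$ as edges appear. Throughout, logarithms are natural and $C$ denotes an absolute constant that may change between occurrences.

**Cut Game.** A *cut at* $x\in D$ is an affine function $r$ with $r(x)=0$ and $\max_D r-\min_D r\le1$. We think of $r(y)$ as the regret of one round relative to $y$. In each round the learner either probes a point of $D$ and receives an arbitrary cut at that point, or replays an earlier cut. If $r_1,r_2,\dots$ are the cuts received by the probes, put

$$P_0=D,\qquad P_j=\{y\in P_{j-1}:r_j(y)\ge0\},\qquad \omega_j=\max_{y\in P_j}r_j(y).$$

The *height* $\omega_j$ is defined when $P_j\ne\emptyset$, and it lies in $[0,1]$. By duality, fractional replays can reduce the regret of probe $j$ to at most $\omega_j$ on all of $D$. We therefore want the heights to be summable.

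**Algorithms.** Algorithm 1 runs a tower of center-of-gravity searches. Each level works in a small ball around the centroid held by the level above it, and moves only when its own body has lost a fifth of its volume. Let $\|\cdot\|$ be the norm with unit ball $U=D-D$. Fix $c_0\in D$, and set

$$\delta_k=(2N)^{-5(k+1)^2},\qquad \rho_0=1,\qquad\rho_{k+1}=\delta_k\rho_k .$$

Level $k$ stores a convex body $K_k$ and its centroid $c_{k+1}$. For a set $P$, let

$$Q_k(P)=\bigl(P\cap(c_k+2\rho_kU)\bigr)+\rho_{k+1}U .$$

Level $k$ is *stale* for $P$ if $\operatorname{vol}Q_k(P)\le\frac45\operatorname{vol}K_k$.

> **Algorithm 1.** Choosing probe $j$, given $P=P_{j-1}\neq\emptyset$ and levels $0,\dots,j-2$.
>
> - Let $\ell$ be the least level that is stale for $P$, or $j-1$ if there is none.
> - For $k=\ell,\dots,j-1$ in order, set $K_k=Q_k(P)$ and let $c_{k+1}$ be its centroid.
> - Probe any $x_j\in D$ with $\|x_j-c_j\|\le2\rho_j$.

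Algorithm 2 turns fractional replays into whole rounds. It keeps a *backlog* $\beta$, a non-negative weight on each past probe, initially zero. The *mass* of a weight vector is the sum of its entries.

> **Algorithm 2.** Replays after probe $j$.
>
> - If $P_j\ne\emptyset$, find $\lambda\ge0$ with $r_j+\sum_{i\le j}\lambda_ir_i\le\omega_j$ on $D$. Split $\lambda$ into finitely many equal *installments* of mass at most $1$.
> - If $P_j=\emptyset$, find a probability vector $\lambda$ with $\sum_{i\le j}\lambda_ir_i\le0$ on $D$. Use $\lambda$ as the installment forever, and make no more probes.
> - Add the installments to $\beta$ one at a time. Whenever $\beta$ has mass at least $N+2$, reduce its support to at most $N+2$ entries, preserving its mass and $\sum_i\beta_ir_i$. Then replay a probe $i$ with $\beta_i\ge1$ and subtract $1$ from $\beta_i$.

When $T$ is known, the replays can wait until the end, and we can choose the probes more economically. Algorithm 3 is a perturbed form of multiplicative weights that anticipates giving each round a weight between $1$ and $2$ later on. Its feedback is the vector of regrets relative to the vertices of the probability simplex. The absolute constant $\tau_0$ comes from Lemma 7.

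> **Algorithm 3.** Probes for a known horizon, with $N\ge2$.
>
> - Set $\eta=\sqrt{(\log N)/N}$, $\ F_0(z)=\eta^{-1}\log\sum_ie^{\eta z_i}$, and $\Gamma_0=\tau_0^2N\,I$.
> - In round $t$, play $x_t=\mathbb E\,\nabla F_{t-1}(\xi_{t-1})$, where $\xi_{t-1}\sim\mathcal N(0,\Gamma_{t-1})$.
> - On receiving $r_t\in[-1,1]^N$ with $\langle r_t,x_t\rangle=0$, set
> $$F_t(z)=\min_{\lambda\in[1,2]}F_{t-1}(z+\lambda r_t),\qquad\Gamma_t=\Gamma_{t-1}+r_tr_t^{\top}.$$

**Theorems.** Algorithms 1 and 2 yield our main result.

**Theorem 1.** *A stationary attacker gains only a bounded amount from the defender's being reactive. Formally, there is a deterministic reactive strategy such that, on every system, against every stationary attacker, and for every finite interval $I$ of rounds,*

$$\operatorname{Reg}(I)\le C\,B\,n\log(2n).$$

Algorithm 3 improves the dependence on $n$ when only the final total matters.

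**Theorem 2.** *A known horizon reduces the bound to its square root. Formally, for every $T$ there is a deterministic reactive strategy such that, on every system and against every stationary attacker,*

$$\operatorname{Reg}([1,T])\le C\,B\sqrt{n\log(2n)} .$$

*Remark.* Up to a constant, Theorem 2 is the bound of [4] frozen at $T=n$, however long the game actually lasts. Neither strategy needs to know $n$.

Both theorems transfer to ROA. Let $W$ be the total surface of the edges leaving $s$.

**Theorem 3.** *The ROA converges to the proactive benchmark at rate $1/T$. Formally, let $BR$ be the regret bound of Theorem 1 or Theorem 2, and let $\alpha>0$. If $T\ge(1+\alpha^{-1})WR$, then against a stationary attacker the corresponding strategy satisfies, for all $d^\star\in\mathcal D_{B,E}$,*

$$\operatorname{ROA}\bigl(\{a_t\}_{t=1}^T,\{d_t\}_{t=1}^T\bigr)\le(1+\alpha)\operatorname{ROA}\bigl(\{a_t\}_{t=1}^T,d^\star\bigr).$$

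*Remark.* The corresponding threshold in [4] is of order $(1+\alpha^{-1})^2W^2\log n$. Replays are necessary for the improvement in $\alpha$. Against a strategy that never repeats a defense, every attack sequence comes from some stationary attacker, so the lower bound of [4] still applies.

**Lower Bounds.** Theorem 2 is optimal up to a factor $O(\sqrt{\log n})$.

**Theorem 4.** *Some regret is unavoidable. Formally, for every $n\ge8$ there is a system with $n$ edges such that, for every $T\ge n$, every strategy has $\mathbb E\operatorname{Reg}([1,T])\ge B\sqrt n/32$ against some stationary attacker. The strategy may be randomized and may know both $T$ and the system.*

## 5 Generalizations

**Horn Clauses and Multiple Attackers.** The proofs of Theorems 1 and 2 use only that an attack costs $\sum_eg(e)d(e)$ for an observed vector $g\in[0,1]^E$. They therefore cover the Horn clause model of [4], and the average cost paid by a fixed population of stationary attackers.

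**Adaptive Proactive Defenders.** Because Theorem 1 holds on every interval, the regret against a proactive defender who reallocates $k$ times is $O((k+1)Bn\log 2n)$.

**Attackers Who Change.** The analysis of Theorem 1 remains valid until a replay draws an unexpected answer, which the defender can observe. Restarting at such moments gives regret $O((k+1)Bn\log2n)$ against an attacker who changes its rule $k$ times. Alternatively, the defender can switch to any no-regret strategy at the first surprise. It then keeps that strategy's guarantee against arbitrary attackers, up to an additive $O(Bn\log 2n)$.

**Arbitrary Tie-Breaking.** A rational attacker who breaks ties according to the history is not stationary. Nevertheless, regret $O(Bn^2\log2n)$ is attainable almost surely, whether it maximizes profit or ROA. (For ROA we assume that some attack has positive payoff.)

To obtain this bound, restart whenever an edge appears, taking $N$ to be the number of known edges. Draw each probe uniformly from the set allowed by Algorithm 1, which has positive volume. A tie between two optimal attacks that use different sets of known edges confines the probe to one of finitely many hyperplanes. So, almost surely, each replay either returns its original cut or reveals an edge. Lemma 6 applies to each of the at most $n$ runs.

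**Other Sets of Defenses.** Lemma 6, the core of Theorem 1, holds for every polytope. It covers, for example, an enterprise whose departments have separate budgets. In that generality its bound $O(N\log N)$ is optimal up to the logarithm (Appendix B).

The lemma also gives swap regret $O(n^2\log 2n)$ for $n$ known actions against any stationary opponent. Following [6], let $D$ be the set of stochastic matrices, and probe $M$ by playing a distribution $x$ with $xM=x$. A gain vector $g\in[0,1]^n$ then yields the cut $M'\mapsto\langle g,xM'-x\rangle$.

## 6 Related Work

The idea of combining an oracle's answers into a mixture with small regret comes from the "ellipsoid against hope" of Papadimitriou and Roughgarden [18] and the accuracy certificates of Nemirovski, Onn and Rothblum [17]. Zhang et al. [21] compute such mixtures for arbitrary bounded vector fields, and Farina and Perdomo [8] apply cutting planes to performative prediction. These works bound the number of queries. Charging one unit per query and then replaying a mixture of accuracy $1/T$ gives regret of order $n\log(nT)$. We know of no earlier bound in our setting that is independent of $T$.

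Gollapudi et al. [9] introduced regret for cutting planes and proved bounds $O(N\log T)$ and $\exp(O(N\log N))$. We borrow the centroid of a thickened body from them, and the thickening goes back to Liu, Paes Leme and Schneider [13]. Cai et al. [7] obtained $O(N)$ for this game. Gupta et al. [11] and Zhou [22] obtained the optimal $O(\sqrt N)$, following Sakaue's bound for inverse optimization [19]. These recent results are Euclidean, and they sum $r_j(y)$ for a single hidden $y$. Lemma 5 allows a new surviving point for each cut, which is what the replays require, and it holds for every convex body.

Algorithm 3 uses perturbed leaders [12] in the smoothed form of [2]. Its analysis uses a trace potential, as do [7,11]. The corruption-robust bound of [7] weights positive and negative regret unequally, and is a Euclidean relative of Lemma 8. Our rounding steps use the linear-dependence method, as in [3], and pairwise rounding [20].

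Fast rates are also known under other restrictions on the opponent. Nemirovski [15] obtains rate $1/T$ for Lipschitz monotone fields, whereas a stationary attacker is discontinuous unless it is constant. Constant regret in general games [1,14] requires all players to run the prescribed dynamics. Blum, Haghtalab and Procaccia [5] learn an optimal commitment by querying a rational attacker, which is a different benchmark.

## 7 Conclusions

The $\sqrt T$ cost of reactive security comes entirely from the attacker's freedom to answer one defense in different ways. Without that freedom, a reactive defender stays within a fixed amount of the best proactive defense forever, even if the attacker is irrational and the graph is hidden.

Our strategies use exact centroids, Gaussian expectations and real-valued budgets, and we make no claim about their running time. We also leave a gap. For regret that must stay bounded at all times, the optimal dependence on the number of edges lies between $\sqrt n$ and $n\log n$.

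## A Proofs

We first analyze the cut game, and then reduce the game with hidden edges to it. We repeat these two steps for a known horizon, and finish with ROA.

**Profit (Cut Game).** We use Grünbaum's theorem [10]: a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. In the norm with unit ball $U=D-D$, the set $D$ has diameter at most $1$ and every cut is $1$-Lipschitz on $\mathbb R^N$.

**Lemma 5.** *For every convex body $D\subset\mathbb R^N$ and every sequence of cuts, Algorithm 1 is well defined and $\sum_j\omega_j\le CN\log(2N)$, where the sum runs over all $j$ with $P_j\neq\emptyset$.*

*Proof.* Level $k$ is rebuilt whenever $c_k$ changes, and the current set $P$ only shrinks. Hence $Q_k(P)\subseteq K_k$ for every existing level.

*Step 1: the centers stay near $P$.* We claim that

$$\text{if level }k\text{ is not stale for }P,\text{ then }\operatorname{dist}(c_{k+1},P)\le\rho_{k+1}.\tag{1}$$

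Otherwise $c_{k+1}\notin Q_k(P)$, so the convex set $Q_k(P)$ lies on one side of a hyperplane through the centroid of $K_k$. Since $1-1/e<4/5$, the level would be stale.

Also $\operatorname{dist}(c_0,P)\le\rho_0$ whenever $P\neq\emptyset$. So the first level that Algorithm 1 builds satisfies $\operatorname{dist}(c_\ell,P)\le\rho_\ell$. Its new body has positive volume and is not stale, and by (1) the same follows for each subsequent level. In particular $\operatorname{dist}(c_j,P)\le\rho_j$, so the probe $x_j$ exists.

Since $\|c_{i+1}-c_i\|\le2\rho_i+\rho_{i+1}$ and $\delta_i\le1/32$, for $0\le k\le j-1$ we have

$$\|x_j-c_{k+1}\|\le2\rho_{k+1}+3\sum_{i\ge k+2}\rho_i\le3\rho_{k+1}.\tag{2}$$

*Step 2: a high cut makes an early level stale.* Consider the levels as they stand at probe $j$, and let $k\le j-1$. We claim that

$$\text{if }P_j\ne\emptyset\text{ and none of the levels }0,\dots,k\text{ is stale for }P_j,\text{ then }\omega_j\le20N\delta_k.\tag{3}$$

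Suppose instead that $\omega_j>20N\delta_k$, and write $\rho=\rho_{k+1}$. By Step 1 there is a point $q\in P_j$ with $\|q-c_k\|\le\rho_k$. Let $y\in P_j$ attain $\omega_j$, and put $y'=q+\rho_k(y-q)$. Then $y'\in P_j\cap(c_k+2\rho_kU)\subseteq K_k$. Because $r_j(q)\ge0$,

$$H:=r_j(y')\ge\rho_k\omega_j>20N\rho .$$

On $Q_k(P_j)$ we have $r_j\ge-\rho$. So the homothety with center $y'$ and ratio $\mu=(H-3\rho)/(H+\rho)$ maps $Q_k(P_j)$ into $K_k\cap\{r_j\ge3\rho\}$. By (2), $r_j(c_{k+1})\le3\rho$, and Grünbaum's theorem gives

$$\mu^N\operatorname{vol}Q_k(P_j)\le(1-1/e)\operatorname{vol}K_k .$$

Now $\mu^N\ge(1-\frac1{5N})^N\ge\frac45$ and $\frac54(1-1/e)<\frac45$. Thus level $k$ is stale, a contradiction.

*Step 3: counting.* Say that cut $j$, with $P_j\ne\emptyset$, has *rank* $k$ if $k$ is the least level that is stale for $P_j$. During a stretch with no cut of rank below $k$, the body $K_k$ is rebuilt only after cuts of rank $k$. Each of these multiplies its volume by at most $4/5$. That volume always lies between $\rho_{k+1}^N\operatorname{vol}U$ and $(3\rho_k)^N\operatorname{vol}U$. So the stretch contains at most

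$$M_k=5N\log(3/\delta_k)$$

cuts of rank $k$. By induction, fewer than $\prod_{i\le k}(M_i+1)$ cuts have rank at most $k$. Using $\log 2N\le N$, we have $M_i+1\le32N^2(i+1)^2$.

The cuts of rank $0$ have total height at most $M_0\le CN\log 2N$. By (3), the cuts of rank $k+1$ have total height at most

$$20N\delta_k\,(32N^2)^{k+2}\bigl((k+2)!\bigr)^2\le20\cdot32^{k+2}\bigl((k+2)!\bigr)^2\,2^{-5(k+1)^2},$$

because $2k+5\le5(k+1)^2$. These bounds sum over $k\ge0$ to an absolute constant. Finally, a cut $j$ that leaves no level stale has height at most $20N\delta_{j-1}$ by (3), and these bounds also sum to at most an absolute constant. ∎

**Lemma 6.** *For every full-dimensional polytope $D\subset\mathbb R^N$, Algorithms 1 and 2 play the cut game forever. The cuts received or replayed in any interval of rounds sum to at most $CN\log(2N)$ at every point of $D$.*

*Proof.* The vector $\lambda$ exists by linear programming duality when $P_j\ne\emptyset$, and by the minimax theorem when $P_j=\emptyset$. Affine functions form a space of dimension $N+1$, so Carathéodory's theorem provides the reduction of $\beta$. After the reduction, some entry is at least $1$. Installments have mass at most $1$, so the backlog has mass below $N+2$ at the end of every round. There are either infinitely many probes or infinitely many installments of mass $1$, so play never stops.

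Let $f_j=r_j+\sum_i\lambda_ir_i$ if $P_j\ne\emptyset$, and let $f_j=\sum_i\lambda_ir_i$ otherwise. On $D$ we have $f_j\le\omega_j$ in the first case and $f_j\le0$ in the second.

Consider the end of a round at which the latest probe is $j$. The sum of all cuts played so far equals the probes plus the installments minus the backlog. We can write it as

$$\Bigl(\sum_{i<j}f_i+\theta f_j\Bigr)+\Bigl(\theta'r_j-\sum_i\beta_ir_i\Bigr).$$

If $P_j\ne\emptyset$, then $\theta\in[0,1]$ is the fraction of the current installments already added, and $\theta'=1-\theta$. If $P_j=\emptyset$, then $\theta$ is the number already added, and $\theta'=1$.

Cuts have absolute value at most $1$ on $D$, so the second bracket has absolute value at most $N+3$. In the first bracket, the coefficient of each $f_i$ is non-decreasing in time, and it is at most $1$ unless $P_i=\emptyset$. Between any two times, the sum therefore increases by at most $\sum_i\omega_i+2(N+3)$. Lemma 5 completes the proof. ∎

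**Profit (Hidden Edges).** Number the edges $e_1,e_2,\dots$ in order of discovery. The defender works in *epochs*. Each epoch has a capacity $N$, which is a power of two, and starts a fresh learner in dimension $N$. The first capacity is $2$. When the number of known edges exceeds $N$, a new epoch begins with the least sufficient capacity. The capacities are distinct and at most $2n$.

To *deploy* $x\in\mathbb R^N$ means to allocate $Bx_i$ to each known edge $e_i$ and leave the rest of the budget unspent.

*Proof of Theorem 1.* In each epoch, run Algorithms 1 and 2 on $D=\{x\ge0:\sum_ix_i\le1\}$. To probe $x$, deploy it. If the attack contains a new edge, discard the round and, unless the epoch has ended, deploy $x$ again. Otherwise the attack $a$ defines the cut

$$r(y)=\sum_{e_i\in a}\frac{y_i-x_i}{w(e_i)} .$$

This is a cut at $x$ because $w\ge1$. To replay it, use exactly the allocation that produced it. By stationarity, the attack is again $a$.

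Fix $d^\star$. In an epoch of capacity $N$, let $y_i=d^\star(e_i)/B$ for $i\le N$, with $y_i=0$ if no $i$th edge is ever discovered. Then $y\in D$, and each round that is not discarded has regret exactly $Br(y)$ relative to $d^\star$. By Lemma 6, these rounds contribute at most $CBN\log 2N$ to any interval. At most $n$ rounds are discarded in the whole game, and each contributes at most $B$. Summing over the capacities proves the theorem. ∎

**Profit (Known Horizon).** The next lemma shows that the freedom to choose a weight afterwards pays for nearly all of the second-order cost of a round, including the cost of adding more noise.

**Lemma 7.** *There are absolute constants $\tau_0\ge10$ and $C$ with the following property. Let $\varphi:\mathbb R\to\mathbb R$ be convex, with $|\varphi'|\le1$ and $\varphi'$ $\eta$-Lipschitz. Let $S\sim\mathcal N(0,\tau^2)$ and $Z\sim\mathcal N(0,1)$ be independent, where $\tau\ge\tau_0$. Then*

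$$\mathbb E\min_{\lambda\in[1,2]}\varphi(S+Z+\lambda)\le\mathbb E\varphi(S)+\tfrac32\,\mathbb E\varphi'(S)+C\eta\tau^{-4}.$$

*Proof.* Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1'=\max(\varphi',0)$ and $\varphi_2'=\min(\varphi',0)$. On the interval $[u+1,u+2]$, the function $\varphi_1$ is constant to the left of a minimizer of $\varphi$, and $\varphi_2$ is constant to its right. Hence

$$\min_{\lambda\in[1,2]}\varphi(u+\lambda)=\varphi_1(u+1)+\varphi_2(u+2).$$

Let $L_b=\exp(bS/\tau^2-b^2/(2\tau^2))$, so that $\mathbb E\psi(S+b)=\mathbb E[\psi(S)L_b]$ for bounded measurable $\psi$. Using signed integrals, define the following functions of $S$:

$$\kappa_i=\mathbb E_Z\int_0^{i+Z}(L_b-1)\,db\quad(i=1,2),\qquad\kappa=|\kappa_1|+|\kappa_2| .$$

Integrating $\varphi_i'$ gives $\mathbb E\varphi_i(S+Z+i)-\mathbb E\varphi_i(S)=\mathbb E[\varphi_i'(S)(i+\kappa_i)]$. Since $\varphi_1'+2\varphi_2'=\frac32\varphi'-\frac12|\varphi'|$, it remains to show that

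$$\mathbb E\bigl[|\varphi'(S)|\,(\kappa-\tfrac12)\bigr]\le C\eta\tau^{-4}.\tag{4}$$

Put $G=S/\tau$ and $v=b/\tau$, so that $L_b=e^{vG-v^2/2}$. By Hölder's inequality, the derivative of this expression in $v$ has $L^{10}$ norm at most $\|G-v\|_{20}\,e^{19v^2/2}\le Ce^{10v^2}$. For $\tau\ge10$ it follows that

$$\|L_b-1\|_{10}\le C\,\frac{|b|}{\tau}\,e^{b^2/10}.$$

The expectation of $(i+Z)^2e^{(i+Z)^2/10}$ is finite, so Minkowski's inequality gives $\|\kappa\|_{10}\le C/\tau$.

Let $Y=\max(\kappa-\frac14,0)$. Then $Y\le4^4\kappa^5$, so $\|Y\|_2\le C\tau^{-5}$. Choose $\tau_0$ so that this is at most $\frac14$. With $m=\mathbb E|\varphi'(S)|$, the Lipschitz condition gives $|\varphi'(S)|\le m+\eta(|S|+\tau)$. The left side of (4) is therefore at most

$$-\frac m4+\mathbb E\bigl[|\varphi'(S)|\,Y\bigr]\le-\frac m4+m\,\mathbb EY+2\eta\tau\|Y\|_2\le C\eta\tau^{-4}.\qquad∎$$

**Lemma 8.** *Algorithm 3 plays probability vectors. For every $m$ and every feedback sequence, there is $\lambda\in[1,2]^m$ with*

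$$\max_i\sum_{t\le m}\lambda_tr_t(i)\le C\sqrt{N\log N}.$$

*Proof.* The function $F=F_0$ is convex and non-decreasing in each coordinate, and it satisfies

$$F(z+c\mathbf 1)=F(z)+c,\qquad F(z+h)+F(z-h)-2F(z)\le\eta\|h\|_\infty^2 .$$

All four properties pass from $F_{t-1}$ to $F_t$. For the last one, use at $z\pm h$ the weight that is optimal at $z$. So each $F_t$ is differentiable, its gradient is a probability vector, and its derivative along a line with direction in $[-1,1]^N$ is $\eta$-Lipschitz.

A round with $r_t=0$ changes nothing. For any other round, define

$$\tau_t^{-2}=r_t^\top\Gamma_{t-1}^{-1}r_t,\qquad S=\tau_t^2\,r_t^\top\Gamma_{t-1}^{-1}\xi_{t-1},\qquad \xi'=\xi_{t-1}-Sr_t .$$

We have $\tau_t\ge\tau_0$, because $\Gamma_{t-1}\succeq\tau_0^2NI$ and $\|r_t\|_2^2\le N$. The variable $S$ is $\mathcal N(0,\tau_t^2)$. It is jointly Gaussian with $\xi'$ and uncorrelated with it, so the two are independent. If $Z$ is an independent standard normal, then $\xi'+(S+Z)r_t$ has the law of $\xi_t$.

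Apply Lemma 7 to $\varphi(u)=F_{t-1}(\xi'+ur_t)$ and average over $\xi'$. The average of $\varphi'(S)$ is $\langle r_t,x_t\rangle=0$, so

$$\mathbb EF_t(\xi_t)\le\mathbb EF_{t-1}(\xi_{t-1})+C\eta\tau_t^{-4}.$$

By Cauchy–Schwarz and the Sherman–Morrison formula,

$$\tau_t^{-4}\le N\|\Gamma_{t-1}^{-1}r_t\|_2^2=N(1+\tau_t^{-2})\bigl(\operatorname{tr}\Gamma_{t-1}^{-1}-\operatorname{tr}\Gamma_t^{-1}\bigr).$$

Hence $\sum_t\tau_t^{-4}\le2N\operatorname{tr}\Gamma_0^{-1}\le2N$. Jensen's inequality and the usual bound on the maximum of $N$ Gaussians now give

$$F_m(0)\le\mathbb EF_m(\xi_m)\le\tau_0\sqrt{2N\log N}+\frac{\log N}\eta+C\eta N\le C\sqrt{N\log N}.$$

Finally, $F_m(0)=\min_{\lambda\in[1,2]^m}F_0(\sum_t\lambda_tr_t)$ and $F_0(z)\ge\max_iz_i$. ∎

*Proof of Theorem 2.* We may assume $T\ge2$. For the first $m=\lfloor T/2\rfloor$ rounds, use the epochs above and deploy the points chosen by Algorithm 3. No rounds are discarded. Let $\gamma_t=\operatorname{cost}(a_t,d_t)/B$, and define

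$$r_t(e)=\frac{\mathbf 1[e\in a_t\text{ and }e\text{ was known before round }t]}{w(e)}-\gamma_t .$$

The learner receives $r_t(e_i)$ in each coordinate whose edge is known, and $-\gamma_t$ in the others. This vector lies in $[-1,1]^N$ and is orthogonal to $x_t$. An edge that has no coordinate in the epoch has $r_t(e)\le0$ throughout the epoch.

Applying Lemma 8 to each epoch gives $\lambda\in[1,2]^m$ with $\sum_t\lambda_tr_t(e)\le C\sqrt{n\log2n}$ for all $e$. Multiply $\lambda$ by $T/\sum_t\lambda_t$, which lies in $[1,3]$. The result is a vector $\mu\in[1,6]^m$ with sum $T$ that satisfies the same bound with a larger constant.

We now round each $\mu_t$ up or down to an integer $k_t$, preserving the sum. Only edges known by round $m$ need attention, since the others have $r_t(e)\le0$. There are two stages.

1. While more than $n+1$ entries are fractional, some non-zero direction supported on them preserves both $\sum_t\mu_t$ and $\sum_t\mu_tr_t$. Move along it until an entry becomes an integer.
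2. While any entry is fractional, at least two are. Transfer a random amount of mean zero between two of them, so that each stays between its floor and its ceiling and one becomes an integer.

The second stage is a martingale with at most $n+1$ steps, and each step changes each coordinate of $\sum_t\mu_tr_t$ by at most $2$. By Azuma's inequality and a union bound, some outcome changes every coordinate by at most $C\sqrt{n\log2n}$. The defender selects such an outcome.

In the remaining $T-m$ rounds, the defender replays each $d_t$ exactly $k_t-1$ times. By stationarity, the total regret relative to placing the whole budget on $e$ is

$$B\sum_{t\le m}k_t\Bigl(\frac{\mathbf 1[e\in a_t]}{w(e)}-\gamma_t\Bigr)\le B\Bigl(6+\sum_{t\le m}k_tr_t(e)\Bigr)\le CB\sqrt{n\log2n}.$$

The term $6$ accounts for the round that revealed $e$ and its replays. Cost is linear and non-negative, so some best fixed defense uses a single edge. ∎

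**ROA.** The last step follows the argument in [4].

*Proof of Theorem 3.* Let $X^\star$ be the total cost imposed by the best fixed defense, and let $X$ be the total cost imposed by the strategy. Allocating $Bw(e)/W$ to each edge leaving $s$ makes every attack cost at least $B/W$. Hence $X^\star\ge BT/W\ge(1+\alpha^{-1})BR$, and so $X\ge X^\star-BR\ge X^\star/(1+\alpha)$. The two returns have the same numerator, which gives the claim. ∎

## B Lower Bounds

We hide random signs along orthogonal directions, as in the Euclidean lower bound reproduced in [7]. The attacker discloses them in order, as in [16].

*Proof of Theorem 4.* Let $k$ be the largest power of two with $2k\le n$, so that $k\ge4$ and $k>n/4$. The system is a chain of $k$ stages starting at $s$. Stage $i$ has two parallel edges $e_i^+,e_i^-$ of unit surface. We pad the system with unreachable edges to make $n$ in all.

Each $\sigma\in\{\pm1\}^k$ specifies a path $a_\sigma$ through the chain. With $z(d)_i=(d(e_i^+)-d(e_i^-))/B$,

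$$\operatorname{cost}(a_\sigma,d)\le\tfrac B2\bigl(1+\langle\sigma,z(d)\rangle\bigr).$$

Equality holds when $d$ spends the whole budget on the chain. Every $z$ with $\|z\|_1\le1$ arises from such a defense.

Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix, and let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs. Put $z^\star=k^{-3/2}\sum_j\epsilon_jh_j$. Then

$$\|z^\star\|_1\le\sqrt k\,\|z^\star\|_2=1,\qquad\langle\epsilon_jh_j,z^\star\rangle=k^{-1/2}\quad\text{for all }j.$$

Let $d^\star$ spend the whole budget on the chain, with $z(d^\star)=z^\star$.

The attacker answers $d$ with $\sigma=\epsilon_jh_j$, for the least $j$ such that $\langle\epsilon_jh_j,z(d)\rangle\le0$. We call $j$ the *index* of the round. If there is no such $j$, the index is $k+1$, and $\sigma$ is the sign vector of $z^\star-z(d)$, with zeros counted as positive. For each choice of signs, this attacker is stationary.

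The regret of a round relative to $d^\star$ is at least $\frac B2\langle\sigma,z^\star-z(d)\rangle$. This is always non-negative, and it is at least $B/(2\sqrt k)$ when the index is at most $k$.

Fix the defender's random choices. Let $J_t$ be the largest index in the first $t$ rounds, with $J_0=0$. If a transcript has $J_t\le k$, then whether it occurs depends only on $\epsilon_1,\dots,\epsilon_{J_t}$. Given such a transcript, the later signs are therefore still independent and uniform. For each $j>J_t$, the next defense satisfies $\langle\epsilon_jh_j,z(d_{t+1})\rangle>0$ with probability at most $1/2$, independently. Thus $\mathbb E[J_{t+1}-J_t]\le2$.

By Markov's inequality, with probability at least $1/2$ the first $k/4$ rounds all have index at most $k$. The expected regret is therefore at least

$$\frac12\cdot\frac k4\cdot\frac B{2\sqrt k}=\frac{B\sqrt k}{16}\ge\frac{B\sqrt n}{32},$$

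and some fixed choice of signs attains this bound. ∎

The same argument shows that Lemma 6 is optimal up to its logarithm. Take $k$ departments, where $k$ is a multiple of $4$. Each has its own unit budget and two edges of unit surface leaving $s$. The defenses form a polytope of dimension $N=2k$, and every one-edge attack defines a cut.

Mark one edge of each department at random, and let $d^\star$ fund the marked edges fully. The attacker uses the first marked edge whose allocation is at most $1/2$. If there is none, it uses the marked edge of the first department. Every round has non-negative regret relative to $d^\star$, and a round of the first kind has regret at least $1/2$. At most one edge per department can receive more than $1/2$, so the bound on $J_t$ applies unchanged. The expected regret after $k/4$ or more rounds is at least $k/16=N/32$.
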